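\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sets}{\mathbf{Set}}
\newcommand{\Pfin}{\mathcal{P}_{\mathrm{fin}}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\Os}{\Omega^{\sigma}}
\newcommand{\NN}{\mathbb{N}}

\title{The Coalgebraic Dijkstra Theorem:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coalgebraic Dijkstra algorithm of Sanada, Montacute, Phalakarn and Hasuo takes as parameters a functor and a modality on a complete chain of weights.
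Their main theorem concerns weak-pullback-preserving functors with non-empty finite supports, and infimum-preserving modalities. It states that the algorithm is correct if and only if the modality is \emph{expansive}.
We give a short coinductive proof of sufficiency, which needs only non-empty finite supports and a monotone modality.
Necessity is false as stated: the binary minimum is a counterexample.
We prove necessity for monotone modalities that are \emph{strict}, a property that every expansive modality has.
We also show that, under the original hypotheses, the exact criterion is obtained by changing one quantifier in the definition of expansiveness.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dijkstra's algorithm \cite{Dijkstra} finds shortest paths by repeatedly freezing the states whose tentative distance is least.
Sanada, Montacute, Phalakarn and Hasuo \cite{SMPH} extend it to systems in which a functor $G$ describes the shape of a transition, and an algebra $\sigma\colon G\Omega\to\Omega$ computes the weight of a transition from the weights of its successors.
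The goal is the greatest fixed point of a Bellman operator.
They call $\sigma$ \emph{expansive} if a transition weighs at least as much as each of its successors.
Their main theorem is the following; all terms are defined in \S\S\ref{sec:prelim}--\ref{sec:alg}.

\begin{claim}[{\cite[Thm.~4.14]{SMPH}}]\label{claim}
Suppose that $G$ preserves weak pullbacks and has non-empty finite supports, and that $\sigma$ is a transition modality on a pointed weight domain.
Then the coalgebraic Dijkstra algorithm is correct if and only if $\sigma$ is expansive.
\end{claim}

The proof in \cite[\S E]{SMPH} introduces two kinds of trees and eight auxiliary lemmas.
For sufficiency, it expresses the greatest fixed point as an infimum over run trees, and then finds a suitable subtree of a run tree that is too cheap.
For necessity, it builds a graph and leaves unverified that the algorithm fails on it.
This raises two questions.
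\begin{enumerate}
\item Can sufficiency be proved without describing the greatest fixed point?
\item When is expansiveness really necessary?
\end{enumerate}

Our contributions answer both. In all of them $G$ has non-empty finite supports and $\Omega$ is a complete chain. Preservation of weak pullbacks is never used.
\begin{enumerate}
\item We prove sufficiency for every monotone $\sigma$ (Prop.~\ref{prop:suff}). The proof rests on one observation: \emph{the current valuation, truncated at the weight being frozen, is a post-fixed point}. It needs no trees, no continuity, and no iteration of the Bellman operator from the top element.

\item We show that \emph{the necessity half of Claim~\ref{claim} is false as stated} (Ex.~\ref{ex:counter}). We prove it for monotone \emph{strict} $\sigma$, using a cycle of length two (Thm.~\ref{thm:main}(1)). Every expansive $\sigma$ is strict. Strictness is also automatic if infima are preserved in each argument separately, which is how \cite{SMPH} treats its tree-like instances. With that reading, Claim~\ref{claim} holds as it stands (Rem.~\ref{rem:readings}).

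\item For transition modalities as literally defined in \cite{SMPH}, we deduce that the algorithm is correct exactly when a transition weighs at least as much as \emph{some} successor (Thm.~\ref{thm:main}(2)). Every instance of Claim~\ref{claim} is thereby proved or refuted (Cor.~\ref{cor:claim}).
\end{enumerate}

\paragraph*{Related work}
The framework, the algorithm and the notion of expansiveness come from \cite{SMPH}.
So does the plan of proving necessity by building a graph that computes an offending weight and then adding a cycle.
The cycle used there does not always defeat the algorithm (Rem.~\ref{rem:loop}).

Sufficiency is in substance a form of Knuth's theorem on grammars with \emph{superior} functions, that is, monotone functions that dominate their arguments \cite{Knuth}. Knuth's proof reasons about derivations.
Ramalingam and Reps \cite{RR} study a weaker notion of superiority that admits the minimum function, so it is not new that label setting can cope with such functions.
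Conditions on path-value functions are studied in \cite{CFM}.

Misra \cite{Misra} treats Dijkstra's algorithm as the computation of a greatest fixed point, and Sobrinho and Griffin \cite{SG} show that it solves a fixed-point equation for certain non-distributive algebras.
Our loop invariant (a) in \S\ref{app:suff} is the usual one, that edges into processed states have been relaxed.
Truncation at a threshold and comparison principles are familiar from fast marching methods for monotone causal operators; see e.g.\ \cite{MM}.
A two-state cycle that defeats a Dijkstra-like method for a stochastic problem appears in \cite[Rem.~2.3]{Vladimirsky}.

\paragraph*{Organization of the paper}
We recall fixed points and supports in \S\ref{sec:prelim}, and the optimization problem in \S\ref{sec:cspp}.
The algorithm and our results are stated in \S\ref{sec:alg}.
Complete proofs are in the appendices. The only external result they use is Lem.~\ref{lem:KT}.

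\paragraph*{Notations}
The finite power set functor is $\Pfin$, and $\mathbb{B}$ is the set of truth values.
Maps into an ordered set are compared pointwise, and an element also denotes the constant map with that value.
Statement numbers in \cite{SMPH} refer to the arXiv version.

\section{Preliminaries}\label{sec:prelim}

\begin{lemma}[Knaster--Tarski \cite{Tarski}]\label{lem:KT}
A monotone map $\Psi$ on a complete lattice has a greatest fixed point $\nu\Psi$. If $e\sqsubseteq\Psi(e)$, that is, if $e$ is a \emph{post-fixed point}, then $e\sqsubseteq\nu\Psi$.
\end{lemma}

\begin{definition}[support]
A functor $G\colon\Sets\to\Sets$ has \emph{non-empty finite supports} if there is a natural transformation $\theta\colon G\to\Pfin$ with the following property. For each $t\in GX$, the set $\theta(t)$ is non-empty, and it is the least $Z\subseteq X$ such that $t$ lies in the image of $GZ\to GX$.
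\end{definition}

We fix such a $G$ for the rest of the paper.
It preserves injections, because $G\emptyset=\emptyset$ and injections with non-empty domain split.
We therefore regard $GZ$ as a subset of $GX$ when $Z\subseteq X$.
For $t\in GX$, $Z\subseteq X$ and $f\colon X\to X'$, the definition gives
\begin{equation}\label{eq:supp}
t\in GZ\iff\theta(t)\subseteq Z,
\qquad\qquad
\theta(Gf(t))=f(\theta(t)).
\end{equation}

\section{The coalgebraic shortest path problem}\label{sec:cspp}

\subsection{Weight domains and modalities}

We fix a \emph{pointed weight domain}: a totally ordered set $(\Omega,\sqsubseteq)$ with all infima, together with an element $\xi\in\Omega$. Its greatest element is $\top$.
We also fix a map $\sigma\colon G\Omega\to\Omega$.
The weight of a transition $t\in GX$ under a \emph{valuation} $d\colon X\to\Omega$ is
\[
t[d]:=\sigma(Gd(t)).
\]
If $X\subseteq\Omega$ and $d$ is the inclusion, this is $\sigma(t)$.
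The weights generated by $\sigma$ form the set $\Os=\bigcup_n\Os_n$, where
\[
\Os_0=\{\xi,\top\},\qquad \Os_{n+1}=\Os_n\cup\sigma(G\Os_n).
\]

\begin{definition}[conditions on $\sigma$]\label{def:cond}
The map $\sigma$ is
\begin{enumerate}
\item \emph{monotone} if $d\mapsto t[d]$ is monotone for all finite $X$ and $t\in GX$;
\item a \emph{transition modality} if these maps preserve all infima \cite[Def.~3.5]{SMPH};
\item \emph{expansive} if each $t\in G\Os$ satisfies $b\sqsubseteq\sigma(t)$ for \emph{every} $b\in\theta(t)$;
\item \emph{weakly expansive} if each $t\in G\Os$ satisfies $b\sqsubseteq\sigma(t)$ for \emph{some} $b\in\theta(t)$;
\item \emph{strict} if $\sigma(t)=\top$ whenever $t\in G\Os$ and $\top\in\theta(t)$.
\end{enumerate}
\end{definition}

Transition modalities are monotone, since they preserve binary infima.
Strictness is the case $b=\top$ of expansiveness.
From now on, $\sigma$ is assumed to be monotone.

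\begin{remark}[two ways to preserve infima]\label{rem:readings}
One may instead ask that $t[d]$ preserve all infima in each coordinate $d(y)$, $y\in\theta(t)$, separately.
This implies monotonicity, by changing one coordinate at a time, and strictness, by taking the empty infimum.

For $GX=V\times X^k$, \cite[Lem.~C.8]{SMPH} identifies the separate condition with that of being a transition modality. The two differ already for $GX=X^2$ and $\Omega=\{0<\infty\}$.
The map $\min$ is a transition modality, but fails the separate condition since $\min(0,\infty)\ne\infty$.
The map $\max$ satisfies the separate condition, but does not preserve the infimum of the valuations $(0,\infty)$ and $(\infty,0)$.
For the same reason, the shortest binary tree problem and the reachability games in \cite[Table~2]{SMPH} do not come from transition modalities in the literal sense.
Their algebras are monotone and strict, so our results apply to them.
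\end{remark}

\subsection{Weighted graphs and Bellman operators}

\begin{definition}[weighted $G$-graph]
A \emph{weighted $G$-graph} is a coalgebra $\gamma\colon X\to\mathbb{B}\times\Pfin(GX)$.
It amounts to a set $T\subseteq X$ of \emph{targets} and a finite set $A(x)\subseteq GX$ of \emph{transitions} for each state $x$.
For $Y\subseteq X$, the set $\Pred(Y)$ consists of the states $x$ with $\gamma(x)\notin\mathbb{B}\times\Pfin(G(X\setminus Y))$.
\end{definition}

\begin{definition}[Bellman operator]
Let $d_1$ be the valuation equal to $\xi$ on $T$ and to $\top$ elsewhere.
The \emph{Bellman operator} of $\gamma$ is
\[
\Phi(d)(x)=d_1(x)\sqcap\bigsqcap_{t\in A(x)}t[d].
\]
\end{definition}

The next lemma unfolds these definitions in terms of supports.

\begin{lemma}\label{lem:basic}
Let $X$ be any set, $t\in GX$, and $d,e\colon X\to\Omega$.
\begin{enumerate}
\item If $d\sqsubseteq e$ on $\theta(t)$, then $t[d]\sqsubseteq t[e]$. In particular, $t[d]$ depends only on the restriction of $d$ to $\theta(t)$.
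\item If $d$ takes values in $\Os$, then $t[d]\in\Os$. If moreover $\sigma$ is expansive, then $d(y)\sqsubseteq t[d]$ for all $y\in\theta(t)$.
\item In a weighted $G$-graph, $x\in\Pred(Y)$ if and only if the support of some transition of $x$ meets $Y$.
\end{enumerate}
\end{lemma}

By the first item $\Phi$ is monotone. The \emph{coalgebraic shortest path problem} asks for its greatest fixed point, which we abbreviate to $\nu$.

\section{The coalgebraic Dijkstra algorithm and its correctness}\label{sec:alg}

\begin{definition}[the algorithm {\cite[Algo.~2]{SMPH}}]
Start from $d_1$, with $S_0=\emptyset$ and $S_1=Y_1=T$.
If $S_n=X$, return $d_n$. Otherwise perform \emph{round $n$}:
\begin{align*}
d_{n+1}(x)&=\begin{cases}\Phi(d_n)(x)&\text{if }x\in\Pred(Y_n)\setminus S_n\quad\text{($x$ is \emph{updated})},\\ d_n(x)&\text{otherwise},\end{cases}\\
Y_{n+1}&=\{y\in X\setminus S_n\mid d_{n+1}(y)\sqsubseteq d_{n+1}(x)\text{ for all }x\in X\setminus S_n\},\\
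S_{n+1}&=S_n\cup Y_{n+1}.
\end{align*}
\end{definition}

The states in $S_n$ are \emph{frozen}: their values never change again.
On a finite graph each round freezes a new state, so the algorithm terminates.
We call the algorithm \emph{correct} if it returns $\nu$ on every finite weighted $G$-graph.

\begin{remark}[infinite graphs]
The statement of \cite[Thm.~4.14]{SMPH} does not mention finiteness, but even the classical algorithm runs forever on an infinite ray leading to a target.
One could instead require the output $\nu$ on every graph on which the algorithm terminates.
All our results hold for that notion too: the sufficiency proofs allow arbitrary $X$, and the necessity proof uses only finite graphs.
\end{remark}

\subsection{Sufficiency by truncation}

Suppose that a state is frozen with weight $m$, and lower all larger values to $m$.
A transition with a successor of value $m$ now weighs at least $m$, by expansiveness.
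Any other transition has only previously frozen successors, so it has already been taken into account.
The truncated valuation is thus a post-fixed point, and lies below $\nu$.

\begin{proposition}\label{prop:suff}
Let $\sigma$ be monotone and expansive. On every weighted $G$-graph, finite or not, $d_n=\nu$ on $S_n$ at every stage $n$ of the run.
\end{proposition}

\subsection{Necessity by a cycle of length two}

For the converse we turn a transition into a unary operation $p$, and attach to a state of weight $b$ a cycle that applies $p$ twice.
If $p(\top)=\top$, the algorithm freezes that state before the cycle has any effect.
Correctness then forces $b\sqsubseteq p(p(b))$.

\begin{proposition}\label{prop:nec}
Let $\sigma$ be monotone, and suppose that the algorithm is correct.
Given $t\in G\Os$ and $b\in\theta(t)$, define $h_v\colon\Os\to\Omega$ and $p(v)$, for $v\in\Omega$, by
\[
h_v(c)=\begin{cases}v&\text{if }c\sqsupseteq b,\\ \xi&\text{otherwise},\end{cases}
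\qquad\qquad p(v)=t[h_v].
\]
If $p(\top)=\top$, then $b\sqsubseteq\sigma(t)$.
\end{proposition}

\begin{remark}[a self-loop is not enough]\label{rem:loop}
The graph of \cite[Def.~E.15]{SMPH} attaches the offending transition directly to the state of weight $b$.
The algorithm may then use it in time.
Take $\Omega=(\NN\cup\{\infty\},\le)$, $\xi=0$ and $GX=\NN\times X^2$. Let $\sigma(a,u,v)$ be $a$ if $u,v$ are finite, and $\infty$ otherwise.
This $\sigma$ is monotone and strict, and $\sigma(2,3,1)=2<3$ violates expansiveness.
Up to duplication of the target $o$, the resulting graph has
\[
A(o)=\emptyset,\qquad A(y)=\{(1,o,o)\},\qquad A(x)=\{(3,o,o),(2,x,y)\}.
\]
Round~1 gives $x$ the value $3$ and freezes $y$ at $1$. Round~2 lowers $x$ to $2=\nu(x)$, so the output is right.
\end{remark}

\subsection{The correctness criteria}

The two propositions yield the corrected form of Claim~\ref{claim}.

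\begin{theorem}[correctness]\label{thm:main}
Let $G$ have non-empty finite supports, let $\Omega$ be a pointed weight domain, and let $\sigma\colon G\Omega\to\Omega$ be monotone.
\begin{enumerate}
\item The map $\sigma$ is expansive if and only if it is strict and the algorithm is correct.
\item If $\sigma$ is a transition modality, then the algorithm is correct if and only if $\sigma$ is weakly expansive.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:claim}
For a transition modality $\sigma$, the equivalence in Claim~\ref{claim} fails if and only if $\sigma$ is weakly expansive and not strict.
\end{corollary}

\begin{example}[a counterexample to Claim~\ref{claim}]\label{ex:counter}
Let $\Omega=\{0<\infty\}$, $\xi=0$, $GX=X^2$ and $\sigma=\min$.
The functor preserves weak pullbacks and has the support $\theta(y,z)=\{y,z\}$.
The map $\sigma$ is a transition modality because infima commute with each other.
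It is not expansive, since $\infty\in\Os_0$ and $\sigma(0,\infty)=0$.

Yet the algorithm is correct. This follows from Thm.~\ref{thm:main}(2), and can also be seen directly.
Read a transition $(y,z)\in A(x)$ as two edges $x\to y$ and $x\to z$.
Then $\nu(x)=0$ exactly when $x$ can reach a target.
The algorithm is a backward breadth-first search: it freezes these states at $0$, layer by layer, and then freezes the others at $\infty$.
\end{example}

\section{Conclusion and Future Work}

For functors with non-empty finite supports and monotone algebras, truncation and coinduction show that expansiveness is sufficient. A cycle of length two shows that it is necessary in the strict case.
For transition modalities, the same two arguments identify weak expansiveness as the exact condition.

We have no exact criterion for monotone algebras that are neither strict nor transition modalities.
These lie outside the hypotheses of Claim~\ref{claim}, but they include natural examples such as expectation, for which \cite[\S C.3]{SMPH} exhibits a failing run.
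Finding a criterion for them is left open.

\appendix

\section{Proofs for \S\ref{sec:cspp}}

\begin{proof}[Proof of Lem.~\ref{lem:basic}]
Each item follows from \eqref{eq:supp}.

(1) We have $t\in G(\theta(t))$, so monotonicity applies on the finite set $\theta(t)$.

(2) The element $Gd(t)\in G\Os$ has support $d(\theta(t))$, which gives the second assertion. This finite set lies in some $\Os_n$, so $t[d]\in\Os_{n+1}$.

(3) We have $x\notin\Pred(Y)$ exactly when every $t\in A(x)$ lies in $G(X\setminus Y)$, that is, has support disjoint from $Y$.
\end{proof}

Items (1) and (3) are used below without further mention.

\section{Proofs for \S\ref{sec:alg}}

\subsection{Proof of sufficiency}\label{app:suff}

\begin{proof}[Proof of Prop.~\ref{prop:suff}]
Every $d_n$ takes values in $\Os$ and satisfies $\nu\sqsubseteq d_n\sqsubseteq d_1$.
Indeed, $d_1$ has these pointwise properties, and $\Phi$ preserves them by Lem.~\ref{lem:basic}(2) and monotonicity.
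We prove two statements together by induction on $n$:
\begin{itemize}
\item[(a)] $d_n(x)\sqsubseteq t[d_n]$ whenever $t\in A(x)$ and $\theta(t)\subseteq S_{n-1}$;
\item[(b)] $d_n=\nu$ on $S_n$.
\end{itemize}

\textbf{(a)} For $n=1$ there is no such $t$, since supports are non-empty.
For $n>1$ we have $d_n=d_{n-1}=\nu$ on $S_{n-1}$, so $t[d_n]=t[d_{n-1}]=t[\nu]$.
If $x\in S_{n-1}$, then $d_n(x)=\nu(x)\sqsubseteq t[\nu]$.
If $x$ is updated in round $n-1$, then $d_n(x)=\Phi(d_{n-1})(x)\sqsubseteq t[d_{n-1}]$.
Otherwise $x\notin\Pred(Y_{n-1})$, so $\theta(t)\subseteq S_{n-2}$, and $d_n(x)=d_{n-1}(x)\sqsubseteq t[d_{n-1}]$ by induction.

\textbf{(b)} It suffices to treat $y\in Y_n$. Put
\[
m=d_n(y),\qquad e=d_n\sqcap m .
\]
By the choice of $Y_n$, every state where $d_n\sqsubset m$ lies in $S_{n-1}$; for $n=1$ there is none.
Let $x\in X$ and $t\in A(x)$.
\begin{itemize}
\item If $d_n\sqsubset m$ throughout $\theta(t)$, then $e(x)\sqsubseteq d_n(x)\sqsubseteq t[d_n]=t[e]$ by (a).
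\item Otherwise $e$ attains the value $m$ on $\theta(t)$, and $e(x)\sqsubseteq m\sqsubseteq t[e]$ by Lem.~\ref{lem:basic}(2).
\end{itemize}
Since also $e\sqsubseteq d_1$, we get $e\sqsubseteq\Phi(e)$.
Lem.~\ref{lem:KT} now gives $d_n(y)=e(y)\sqsubseteq\nu(y)\sqsubseteq d_n(y)$.
\end{proof}

\subsection{Proof of necessity}

\begin{proof}[Proof of Prop.~\ref{prop:nec}]
\textbf{Reduction to $p$.}
Given $s\in G\Os$, form the graph with one state $*$, a target, whose only transition is the image of $s$ in $G\{*\}$.
The algorithm returns $\xi$. This must be a fixed point, so $\xi\sqsubseteq s[\xi]$.
By monotonicity and induction on $n$, every element of $\Os_n$ is therefore at least $\xi$.
Hence $h_b(c)\sqsubseteq c$ for all $c\in\Os$, and $p(b)\sqsubseteq\sigma(t)$.

It remains to show $b\sqsubseteq p(b)$.
For $b=\xi$ this is the inequality $\xi\sqsubseteq t[\xi]$ just proved, and for $b=\top$ it is the hypothesis.
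So let $\xi\sqsubset b\sqsubset\top$.

\textbf{The graph.}
The \emph{rank} of $c\in\Os$ is the least $n$ with $c\in\Os_n$.
For each $c$ of rank $n+1$, choose $s_c\in G\Os_n$ with $\sigma(s_c)=c$.
Let $B$ be the least set that contains $\xi,\top,b$ and includes $\theta(s_c)$ for each of its elements $c$ of positive rank.
It is finite, because supports are finite and ranks decrease.

The states are the weights in $B$ and one new state $z$, so $X=B\cup\{z\}$.
For $x\in X$, the formula defining $h_v$ also gives a map $h_x\colon\Os\to X$. Put $t_x=Gh_x(t)$. Then
\[
\theta(t_x)\subseteq\{x,\xi\},\qquad\text{and}\qquad t_x[d]=p(d(x))\quad\text{whenever } d(\xi)=\xi .
\]
The only target is $\xi$, and the transitions are
\[
A(\xi)=A(\top)=\emptyset,\qquad A(b)=\{s_b,t_z\},\qquad A(z)=\{t_b\},
\]
with $A(c)=\{s_c\}$ for all other $c\in B$. Note that $\nu(\xi)=d_n(\xi)=\xi$ for all $n$.

\textbf{The fixed point.}
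Induction on rank gives $\nu(c)\sqsubseteq c$ for $c\in B$, the step being $\nu(c)\sqsubseteq s_c[\nu]\sqsubseteq\sigma(s_c)=c$.
As $p$ is monotone,
\[
\nu(b)\sqsubseteq p(\nu(z))=p(p(\nu(b)))\sqsubseteq p(p(b)).
\]

\textbf{The run.}
Let $N$ be the index with $b\in Y_N$. We claim that, for $n\le N$,
\[
d_n(z)=\top\qquad\text{and}\qquad d_n(c)\sqsupseteq c\quad\text{for all }c\in B .
\]
This holds for $n=1$. Assume it for some $n<N$, and consider round $n$.
If $z$ is updated, then $Y_n$ meets $\{b,\xi\}$. This forces $n=1$, and the new value is $p(d_1(b))=p(\top)=\top$.
If $c\in B$ is updated, its new value is at least $c$, because $s_c[d_n]\sqsupseteq\sigma(s_c)=c$ and $t_z[d_n]=p(\top)=\top$.
This proves the claim.

By correctness, $b\sqsubseteq d_N(b)=\nu(b)\sqsubseteq p(p(b))$.
If $p(b)\sqsubset b$, we would have $p(p(b))\sqsubseteq p(b)\sqsubset b$. Hence $b\sqsubseteq p(b)$.
\end{proof}

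\subsection{Proof of the main theorem}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
(1) If $\sigma$ is expansive, then it is strict, and the algorithm is correct by Prop.~\ref{prop:suff}.
Conversely, let $t\in G\Os$ and $b\in\theta(t)$.
The support of $Gh_\top(t)\in G\Os$ contains $h_\top(b)=\top$, so strictness gives $p(\top)=\top$.
By Prop.~\ref{prop:nec}, $b\sqsubseteq\sigma(t)$.

(2) Suppose that the algorithm is correct. Let $t\in G\Os$, and let $b$ be the least element of $\theta(t)$.
Then $h_\top=\top$ on the finite set $\theta(t)$, so $p(\top)=\top$ by preservation of the empty infimum.
By Prop.~\ref{prop:nec}, $b\sqsubseteq\sigma(t)$.

Conversely, let $\sigma$ be weakly expansive. We split each transition into ordinary edges.
For $t\in GX$ and $y\in\theta(t)$, let $f_{t,y}(v)$ be the weight of $t$ under the valuation that is $v$ at $y$ and $\top$ elsewhere.
Preservation of infima, on the finite set $\theta(t)$, gives
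\begin{equation}\label{eq:split}
t[d]=\bigsqcap_{y\in\theta(t)}f_{t,y}(d(y)).
\end{equation}
Let $V$ be the set of monotone maps $f\colon\Omega\to\Omega$ with $v\sqsubseteq f(v)\in\Os$ for all $v\in\Os$.
Each $f_{t,y}$ lies in $V$, by Lem.~\ref{lem:basic}, \eqref{eq:supp} and weak expansiveness.
Put $G'X=V\times X$ and $\sigma'(f,v)=f(v)$.
Then $\sigma'$ is monotone, and it is expansive because $\Omega^{\sigma'}\subseteq\Os$.

Given a weighted $G$-graph, replace each transition $t$ by the $G'$-transitions $(f_{t,y},y)$ for $y\in\theta(t)$.
This preserves $\Pred$ and, by \eqref{eq:split}, also $\Phi$.
It therefore changes neither the run nor $\nu$, and Prop.~\ref{prop:suff} for $(G',\sigma')$ completes the proof.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:claim}]
By Thm.~\ref{thm:main}(1), the equivalence fails exactly when the algorithm is correct and $\sigma$ is not strict. Now apply Thm.~\ref{thm:main}(2).
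\end{proof}

\end{document}
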